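# A one-step proof of superposterior concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blomstedt et al. (2024) combine the posteriors of related Bayesian studies into a *superposterior* for an overall effect. Their main theorem says that, on a compact parameter space, it concentrates at the true value as studies accumulate. Their proof, like the standard proofs of posterior consistency, establishes two exponential estimates, one for each side of the Bayes ratio, and compares the rates. We show that neither estimate is needed. After division by the likelihood envelope of the set to be excluded, the theorem follows from Fatou's lemma and the fact that a random walk with positive drift diverges. We add no hypothesis in the model for which the theorem is stated. The same proof covers non-identically distributed studies under the strong laws that the original proof uses, and an example shows that this extension is false without some such assumption.

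## 1 Introduction

A Bayesian meta-analysis learns about an overall effect $\varphi$ from studies of local effects $\theta_1,\dots,\theta_J$. Given $\varphi$, the local effects are independent with density $p(\cdot|\varphi)$. When study $j$ reports a posterior distribution $\Pi_j$ for $\theta_j$, Blomstedt et al. (2024) update a prior $Q$ on the parameter space $\Phi$ by the rule

$$
Q_J^*(d\varphi)\propto\prod_{j=1}^J h_j(\Pi_j|\varphi)\,Q(d\varphi),
\qquad
h_j(\Pi|\varphi)=C_j\int_\Theta p(\theta|\varphi)\,\Pi(d\theta).
\tag{1}
$$

Here the $C_j$ are normalizing constants. Their main theorem (Theorem B.3) gives conditions under which the superposterior $Q_J^*$ concentrates almost surely around the true value $\varphi_0$.

### 1.1 The problem and the proposed proof

By compactness, the task is to show that each $\varphi\ne\varphi_0$ has a neighbourhood $N$ with $Q_J^*(N)\to0$. The usual route starts by dividing the likelihood by its value at $\varphi_0$. One then proves that the integral over $N$ decays at some exponential rate, and that the integral over $\Phi$ decays more slowly.

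We divide instead by the envelopes $g_j=\sup_{\varphi\in N}h_j(\Pi_j|\varphi)$. The integral over $N$ is then at most $1$, whatever the data, so

$$
\frac1{Q_J^*(N)}\ \ge\ \int_\Phi\ \prod_{j=1}^J\frac{h_j(\Pi_j|\psi)}{g_j}\ Q(d\psi).
\tag{2}
$$

For fixed $\psi$, the logarithm of the integrand is a random walk. The hypotheses give it positive drift for a set of $\psi$ of positive prior mass. On that set the integrand tends to infinity, and by Fatou's lemma so does the integral. This is the whole argument, and Appendix A.2 states it formally.

### 1.2 An illustrative example

Let $\varphi\sim\mathrm{Beta}(2,2)$ and $\theta_j\sim\mathrm{Bernoulli}(\varphi)$. Suppose each study reports either $\Pi_j(\{1\})=3/4$ or $\Pi_j(\{1\})=1/4$. The corresponding factors in (1) are $u(\varphi)=(1+2\varphi)/4$ and $1-u(\varphi)$. Under $\varphi_0=1/2$ the two reports are equally likely.

On $N=(0.9,1]$ the two factors have suprema $0.75$ and $0.3$. For $\psi\in[1/4,3/4]$, the walk in (2) therefore has drift

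$$
\frac12\log\frac{u(\psi)(1-u(\psi))}{0.75\times0.3}\ \ge\ \frac12\log\frac{25}{24}\ >\ 0 .
$$

Each such $\psi$ outperforms $N$, even if $N$ may choose its best member afresh after every report. These values have positive prior mass, so $Q_J^*(N)\to0$.

### 1.3 Further discussion of the setting

The sampling model has two readings, and we treat both.

In the *stated model*, each $h_j(\cdot|\varphi)$ is a probability density with respect to one measure $\kappa$ on the space $\mathcal P(\Theta)$ of distributions on $\Theta$. This forces

$$
C_j^{-1}=\iint p(\theta|\varphi)\,\Pi(d\theta)\,\kappa(d\Pi),
$$

which does not depend on $j$. The reports are therefore identically distributed. In this model we prove the theorem under exactly its published hypotheses.

Blomstedt et al. also intend their result for reports that are not identically distributed. To allow these, let the dominating measure $\kappa_j$ vary with $j$. We call this the *heterogeneous model*. Here the original proof invokes the strong law of large numbers for two families of sequences, although the hypotheses do not guarantee it. We make that assumption explicit. Appendix B shows that the heterogeneous statement is false if it is simply omitted.

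### 1.4 Summary of contributions

- We prove the concentration theorem from the single inequality (2), with one appeal to the strong law and no tests or comparison of rates.
- We give a counterexample that delimits the theorem for heterogeneous studies.

For completeness we also prove the companion theorem for countable parameter spaces, by a standard argument.

### 1.5 Organization of the paper

Section 2 fixes notation and states the results. Section 3 compares the proof with earlier ones, and Section 4 concludes. Appendix A contains the proofs and Appendix B the counterexample.

## 2 Concentration with distributional observations

### 2.1 Model and notation

Given $\varphi$, the reports $\Pi_j$ are independent with densities $h_j(\cdot|\varphi)$, jointly measurable in their two arguments. The proofs do not use the integral form of $h_j$ in (1). Probabilities $\mathbb P$ and expectations $\mathbb E$ are taken under $\varphi_0$. Define

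$$
\ell_j(\psi)=\log\frac{h_j(\Pi_j|\varphi_0)}{h_j(\Pi_j|\psi)},
\qquad
Z_j(N)=\inf_{\psi\in N}\ell_j(\psi),
\qquad
K_j(\psi)=\mathbb E\,\ell_j(\psi).
$$

Thus $K_j(\psi)\in[0,\infty]$ is the Kullback–Leibler divergence for study $j$. Since $\mathbb E e^{-\ell_j(\psi)}\le1$, the negative part of $\ell_j(\psi)$ is integrable. Put

$$
D_\varepsilon=\Big\{\psi\in\Phi:\ \frac1J\sum_{j=1}^JK_j(\psi)<\varepsilon\ \text{ for all }J\ge1\Big\}.
$$

This set contains $\varphi_0$, and every $\ell_j(\psi)$ with $\psi\in D_\varepsilon$ is integrable.

The superposterior is almost surely well defined whenever some $D_\varepsilon$ has positive prior mass. Indeed, $\int e^{-\sum_{j\le J}\ell_j}\,dQ$ has mean at most $1$, and by Tonelli's theorem its integrand is almost surely positive $Q$-almost everywhere on $D_\varepsilon$.

We say that a sequence $(\xi_j)$ *obeys the strong law* if its terms are integrable and $J^{-1}\sum_{j\le J}(\xi_j-\mathbb E\xi_j)\to0$ almost surely.

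### 2.2 Concentration in the limit of many studies

In the stated model, the next two results contain Theorems B.2 and B.3 of Blomstedt et al. (2024), respectively. The second is the main theorem.

**Theorem 2.1 (discrete parameter space).** *Suppose that $\Phi$ is countable, that $Q(\{\varphi_0\})>0$, and that $K_j(\psi)>0$ for all $j$ and all $\psi\ne\varphi_0$. In the heterogeneous model only, suppose also that for each $\psi\neq\varphi_0$ the sequence $(\ell_j(\psi))$ obeys the strong law and $\liminf_J J^{-1}\sum_{j\le J}K_j(\psi)>0$. Then $Q_J^*(\{\varphi_0\})\to1$ almost surely.*

**Theorem 2.2 (continuous parameter space).** *Suppose that*

- *(i) $\Phi$ is a compact metric space;*
- *(ii) $Q(D_\varepsilon)>0$ for every $\varepsilon>0$;*
- *(iii) each $\varphi\ne\varphi_0$ has an open neighbourhood $N_\varphi$ with $\inf_j\mathbb E Z_j(N_\varphi)>0$.*

*In the heterogeneous model only, suppose also that*

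- *(iv) for some $\delta>0$, the sequences $(Z_j(N_\varphi))$ for $\varphi\ne\varphi_0$, and $(\ell_j(\psi))$ for $\psi\in D_\delta$, obey the strong law.*

*Then $Q_J^*(C_0)\to1$ almost surely for every open set $C_0\ni\varphi_0$. In particular, this holds for every $\varepsilon>0$ and every open $C_0\supset D_\varepsilon$.*

As in the original, (iii) presupposes that $Z_j(N_\varphi)$ is measurable. Its mean may be $+\infty$ in the stated model.

## 3 Related work

### 3.1 Proofs using likelihood envelopes

Bounding the likelihood on a neighbourhood by a product of envelopes, and then taking a finite cover, is the method of Wald (1949). Berk (1966) and Schervish (1995, Theorem 7.80) prove posterior concentration under conditions of this kind. Blomstedt et al. adapt Schervish's proof. They bound the integral over the excluded region exponentially from above. They then bound the integral over $C_0$ from below, using sets of parameters on which the strong law has taken effect by a given time.

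### 3.2 Schwartz's denominator lemma

That lower bound has a shorter classical form, which goes back to Schwartz (1965). For identically distributed data, (ii) implies

$$
e^{bJ}\int_\Phi e^{-\sum_{j\le J}\ell_j(\psi)}\,Q(d\psi)\to\infty
\quad\text{almost surely, for every }b>0.
\tag{3}
$$

See Ghosh and Ramamoorthi (2003, Lemma 4.4.1) or Choi and Ramamoorthi (2008, Proposition 3.2). The simplest earlier route to Theorem 2.2 that we know has three parts before the finite cover:

1. Prove (3) by the strong law, Tonelli's theorem and Fatou's lemma (or Jensen's inequality).
2. Apply the strong law again, to Wald's envelope, to get an exponential upper bound on the integral over $N$.
3. Choose $b$ below that exponent and divide.

We do not use (3), but our Tonelli–Fatou step is borrowed from its proof. What we add is the observation that this step can be run against the envelope $g_j$ in place of $e^{-b}h_j(\Pi_j|\varphi_0)$. It then gives $Q_J^*(N)\to0$ directly, and parts 2 and 3 disappear. Apart from the finite cover, the theorem costs what the lemma alone used to cost. The ingredients are classical, but we know of no earlier source for this arrangement.

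The division into numerator and denominator persists in the martingale approach of Walker (2004) and in the deterministic version of Schwartz's argument by Miller (2021, Theorem 2). Bariletto, Flores and Walker (2025) give a brief route to parametric consistency, which takes Schwartz's weak consistency theorem as its input.

### 3.3 Heterogeneous data and discrete parameters

Sriram and Ramamoorthi (2014) treat independent, non-identically distributed data under a second-moment assumption that secures the strong law. They exclude one neighbourhood at a time and use compactness last, as we do, but they prove two exponential estimates.

Consistency on countable spaces goes back to Doob (1949); see also Brand and Hendrey (2019). Our counterexample rests on a familiar consequence of Kakutani's (1948) theorem: product measures can be equivalent even when the Kullback–Leibler divergences of their factors have an infinite sum.

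## 4 Conclusion and future work

A set loses its superposterior mass once its likelihood envelope is outgrown by parameter values of positive total prior mass. The hypotheses of Blomstedt et al. ensure this through positive drift. For heterogeneous studies, assumptions on means alone are insufficient, because the expected information may come from reports that almost surely stop occurring. It would be useful to have conditions for (iv) expressed through the designs and priors of the individual studies.

## Appendix A. Proof of posterior concentration

We use Kolmogorov's strong law in the following form (Durrett, 2019, Section 2.4). If the $\xi_j$ are independent and identically distributed in $(-\infty,\infty]$, with integrable negative parts, then $J^{-1}\sum_{j\le J}\xi_j\to\mathbb E\xi_1$ almost surely. The case of infinite mean follows from the integrable case by truncation.

### A.1 Discrete parameter space

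*Proof of Theorem 2.1.* Put $R_J(\psi)=e^{-\sum_{j\le J}\ell_j(\psi)}$ and $M_J=\sum_{\psi\ne\varphi_0}Q(\{\psi\})R_J(\psi)$. Then

$$
Q_J^*(\{\varphi_0\})=\frac{Q(\{\varphi_0\})}{Q(\{\varphi_0\})+M_J}.
$$

By the strong law, each term of $M_J$ tends to $0$ almost surely. So for any finite set $F\ni\varphi_0$, deleting the terms with $\psi\in F$ leaves $\limsup_J M_J$ unchanged.

The remaining sum is a nonnegative supermartingale starting from $Q(F^c)$, because the reports are independent and $\mathbb Ee^{-\ell_j(\psi)}\le1$. Ville's (1939) inequality says that a nonnegative supermartingale starting from $a$ ever exceeds $\eta>0$ with probability at most $a/\eta$. Hence

$$
\mathbb P\big(\limsup_J M_J>\eta\big)\le Q(F^c)/\eta .
$$

Letting $F\uparrow\Phi$ and then $\eta\downarrow0$ gives $M_J\to0$ almost surely. ∎

### A.2 Continuous parameter space

*Proof of Theorem 2.2.* Fix $\varphi\ne\varphi_0$, and put $N=N_\varphi$ and $g_j=\sup_{\psi\in N}h_j(\Pi_j|\psi)$. By (iii), choose $c>0$ with $\mathbb EZ_j(N)\ge2c$ for all $j$, taking $c\le\delta$ in the heterogeneous model. For $\psi\in D_c$, let

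$$
S_J(\psi)=\sum_{j=1}^J\log\frac{h_j(\Pi_j|\psi)}{g_j}
=\sum_{j=1}^J\big(Z_j(N)-\ell_j(\psi)\big).
$$

The likelihood is at most $g_1\cdots g_J$ on $N$, so (1) gives

$$
\frac1{Q_J^*(N)}\ \ge\ \int_{D_c}e^{S_J(\psi)}\,Q(d\psi).
\tag{4}
$$

For each $\psi\in D_c$ we have $\mathbb ES_J(\psi)\ge2cJ-cJ=cJ$. Hence $S_J(\psi)\to\infty$ almost surely, by Kolmogorov's strong law in the stated model and by (iv) in the heterogeneous one. By Tonelli's theorem, almost surely this divergence holds for $Q$-almost every $\psi\in D_c$. Since $Q(D_c)>0$ by (ii), Fatou's lemma sends the right side of (4) to infinity. Thus $Q_J^*(N_\varphi)\to0$ almost surely.

By (i), the set $\Phi\setminus C_0$ is compact. It omits $\varphi_0$, so finitely many of the $N_\varphi$ cover it. Therefore $Q_J^*(\Phi\setminus C_0)\to0$ almost surely. ∎

**Remark 1 (infinite values).** The envelope $g_j=h_j(\Pi_j|\varphi_0)e^{-Z_j(N)}$ is measurable and almost surely finite by (iii). For $\psi\in D_c$, the variable $\ell_j(\psi)$ is integrable. So the increments of $S_J(\psi)$ are almost surely well defined and have integrable negative parts. If $g_j=0$ for some $j\le J$, both sides of (4) equal $+\infty$.

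**Remark 2 (checking (iv)).** Independent variables with $\sum_j j^{-2}\operatorname{Var}(\xi_j)<\infty$ obey the strong law (Sen and Singer, 1993, Theorem 2.3.10). This is the version that Blomstedt et al. quote. Condition (iv) also holds when its variables are integrable and the studies are of finitely many types, by Kolmogorov's law applied within each type.

**Remark 3 (rate).** The exponential decay implicit in the original proof is not lost. Applying the same argument to $S_J(\psi)-cJ/2$ gives $e^{cJ/2}Q_J^*(N)\to0$ almost surely.

## Appendix B. A counterexample for heterogeneous studies

Let $\Theta=\Phi=\{0,1\}$, let $p(\theta|\varphi)=\mathbf 1\{\theta=\varphi\}$, let $Q$ be uniform, and take $\varphi_0=1$. Identify a report $\Pi$ with the number $x=\Pi(\{1\})$. Given $t_j>0$, put

$$
x_j=\frac{e^{t_j}}{1+e^{t_j}},
\qquad
\kappa_j=(1-2^{-j})\,\delta_{1/2}+2^{-j-1}\big(\delta_{x_j}+\delta_{1-x_j}\big).
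$$

Each $\kappa_j$ is a probability measure with mean $1/2$. So $h_j(x|1)=2x$ and $h_j(x|0)=2(1-x)$ are $\kappa_j$-densities of the form (1), with $C_j=2$.

Under $\varphi_0$, the variable $\ell_j(0)$ takes the values $0$, $t_j$ and $-t_j$ with probabilities $1-2^{-j}$, $2^{-j}x_j$ and $2^{-j}(1-x_j)$. Therefore

$$
K_j(0)=2^{-j}\,t_j\tanh(t_j/2).
$$

By the Borel–Cantelli lemma, almost surely only finitely many $\ell_j(0)$ are nonzero. Whatever the $t_j$, it follows that

$$
Q_J^*(\{1\})=\Big(1+e^{-\sum_{j\le J}\ell_j(0)}\Big)^{-1}
$$

is almost surely eventually constant and strictly less than $1$.

Take $t_j=2^j$. Then $\mathbb EZ_j(\{0\})=K_j(0)\ge\tanh1>1/2$ for all $j$. Conditions (i)–(iii) hold with $N_0=\{0\}$, yet concentration fails on the open set $C_0=D_{1/2}=\{1\}$. So (iv) cannot be deleted from the heterogeneous case of Theorem 2.2.

Take instead $t_j=1$. Then every $K_j(0)$ is positive, and the $\ell_j(0)$ are uniformly bounded, so they obey the strong law. So the condition on the average divergence cannot be deleted from the heterogeneous case of Theorem 2.1.
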